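\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\nrm}{\|}{\|}
\DeclarePairedDelimiter{\tri}{\langle}{\rangle}
\DeclareMathOperator{\En}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\epsilon}
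\newcommand{\veps}{\varepsilon}

\begin{document}

\title{A Converse to $\ell_\infty$ Vector Contraction, and a\\
Characterization of Dimension-Free Learnable Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each individual Lipschitz function $\phi$ on Euclidean space we determine,
at fixed accuracy, the worst-case cost of composing it with a vector-valued
class. The cost is set by the number of linear forms needed to stand in for a
subgradient of $\phi$ and of $-\phi$. Consequently, contraction is
dimension-free exactly when $\phi$ is close to an $\ell_\infty$-Lipschitz
function of boundedly many linear forms. The same number for $\phi$ alone governs
the minimax risk, and identifies the weakest substitute for convexity in
dimension-free stochastic optimization.
\end{abstract}

\section{Introduction}

Generalization bounds for a class $\cF$ of predictors on $\cX$ and losses
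$\phi_1,\ldots,\phi_n$ commonly pass through the Rademacher complexity
\begin{equation}\label{eq:rad}
\Rad(\phi\circ\cF\,;x_{1:n})=\En_\eps\sup_{f\in\cF}\sum_{t=1}^n\eps_t\phi_t(f(x_t)),
\end{equation}
where the $\eps_t$ are independent uniform signs. For scalar predictions, the
contraction inequality \citep{LT91} says that no $1$-Lipschitz loss is harder
than a linear one. For predictions in $\bbR^K$, with Euclidean unit ball $B$, the
linear benchmark is
\begin{equation}\label{eq:rho}
\rho_n(\cF)=\frac1n\ \sup_{x_1,\ldots,x_n\in\cX}\ \sup_{u_1,\ldots,u_n\in B}\
\En_\eps\sup_{f\in\cF}\sum_{t=1}^n\eps_t\tri{u_t,f(x_t)},
\end{equation}
and nonlinear losses can be much harder. \citet{Mau16} bounded \eqref{eq:rad} for
$\ell_2$-Lipschitz functions using one sign per coordinate. In general this costs
$K$ times the worst-case complexity $\max_i\Rad_n(\cF|_i)$ of a single output
coordinate. \citet{FR19} reduced the factor to $\tilde O(\sqrt K)$, essentially
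what linear losses already pay, for $\ell_\infty$-Lipschitz functions; see also
\citet{LDZK19} and \citet{AK24}. In the other direction, \citet{SSSS10},
\citet{Fel16}, \citet{MS23} and \citet{SK24} designed particular losses for which
uniform convergence deteriorates with the dimension. Some of these can still be
learned at a dimension-free rate because they are convex, and \citet{Mon26} and
\citet{HS26} recently obtained optimal rates without uniform convergence for
adversarially robust losses. Each of these results treats one family of losses.
They leave open which property of a \emph{given} function decides its cost, and
whether the $\ell_\infty$ condition and convexity are the only mechanisms at work.

We answer these questions with one definition. Let $\phi:\bbR^K\to\bbR$ be
$1$-Lipschitz in the Euclidean norm. A finite set $U\subseteq B$ is a
\emph{$\gamma$-list} for $\phi$ at $v$ if
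\begin{equation}\label{eq:list}
\phi(v)-\phi(v+h)\le\gamma+\max_{u\in U}\tri{u,h}\qquad\text{for all }h\in B.
\end{equation}
Let $M_\gamma(\phi)$ be the least $M$ such that every $v\in\bbR^K$ has a
$\gamma$-list of size at most $M$, and let
$M^\pm_\gamma(\phi)=\max\{M_\gamma(\phi),M_\gamma(-\phi)\}$. A convex function has
$M_\gamma=1$, by taking a negative subgradient. A function that is $1$-Lipschitz
in $\ell_\infty$ has $M^\pm_\gamma\le2K$, by taking $\{\pm e_i\}$. A net of the
sphere always gives $M_\gamma\le(1+2/\gamma)^K$. We prove the following.
\begin{itemize}
\item The complexity \eqref{eq:rad} is $O(\gamma n)$ once $\rho_n(\cF)$ and
$n^{-1/2}$ fall below a threshold of order $1/\sqrt{\log(2M^\pm_\gamma)}$, where
constants depend on $\gamma$ only. For \emph{every} $\phi$, some class at this
threshold has complexity $\Omega(\gamma n)$, unless $M^\pm_\gamma=1$
(Theorems~\ref{thm:main} and~\ref{thm:lower}).
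\item Contraction is dimension-free if and only if $\phi$ can be approximated on
unit balls by $\ell_\infty$-Lipschitz functions of boundedly many linear forms
(Theorem~\ref{thm:converse} and Corollary~\ref{cor:contract}). In this sense the
hypothesis of \citet{FR19} is necessary.
\item For the minimax risk, the threshold has order $1/\sqrt{\log(2M_\gamma)}$
(Theorem~\ref{thm:risk}). Under natural closure assumptions, stochastic
optimization over the Euclidean ball has dimension-free sample complexity if and
only if $M_\gamma$ is bounded for each $\gamma$ (Corollary~\ref{cor:learn}).
\end{itemize}
The upper and lower thresholds match in their dependence on the list size, with
no factor of $\log n$ or $\log K$. They differ by a polynomial in $1/\gamma$ and a
constant factor in the accuracy, and we do not determine the optimal dependence
on $\gamma$. In the special cases above, the earlier bounds have better rates in
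$n$.

\section{The contraction inequality}\label{sec:main}

Throughout, $\nrm{\cdot}$ is the Euclidean norm, losses are $1$-Lipschitz for it,
and $c,C>0$ are universal constants that may change between occurrences. A
\emph{unit class} is a class $\cF$ together with a ball of radius one that
contains all of its values. Other radii and Lipschitz constants reduce to this
case by scaling. We write $r_n(\cF)=\max\{\rho_n(\cF),n^{-1/2}\}$, which is at
most $1$ for a unit class.

\begin{theorem}[Contraction inequality]\label{thm:main}
Let $\cF$ be a unit class, $r=r_n(\cF)$ and $\gamma\in(0,1)$. If
$M^\pm_\gamma(\phi_t)\le M$ for all $t$, then for all $x_{1:n}$,
\[
\frac1n\Rad(\phi\circ\cF\,;x_{1:n})\le8\gamma+C\bigl(r^2\log(eM/r)\bigr)^{1/4}.
\]
In particular, the left side is at most $9\gamma$ when
$r\le c\gamma^2/\sqrt{\log(eM/\gamma)}$.
\end{theorem}

\begin{proof}
After a translation, $\cF$ takes values in $B$. We approach a given $f\in\cF$ by a
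few steps of a proximal method, each specified by a small sample of list
elements, and obtain a cover by counting the possible runs. The sampling is
Maurey's empirical method, the step is the minibatch proximal step \citep{WWS17},
and discretizing the linear forms in place of the class is an idea from entropy
duality \citep{BPST89}. We need three lemmas. The second claim of the first one
only serves to relate $\rho_n$ to the bound of \citet{FR19}.

\begin{lemma}\label{lem:repeat}
For $1\le m\le n$ we have $\rho_m(\cF)\le2\sqrt{n/m}\,\rho_n(\cF)$. Also,
$n\rho_n(\cF)\le\sqrt{8K}\max_i\Rad_n(\cF|_i)$.
\end{lemma}
\begin{proof}
Repeating a term of a Rademacher sum $k$ times replaces its sign by a sum of $k$
signs, whose absolute value has mean at least $\sqrt{k/2}$ \citep{Haa81}. By
Jensen's inequality and scalar contraction, this is worth at least as much as
multiplying the term by $\sqrt{k/2}$. Taking $k=\lfloor n/m\rfloor\ge n/(2m)$ and
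padding with $u_t=0$ gives $n\rho_n\ge\sqrt{k/2}\,m\rho_m$, and the first claim
follows.

For the second, let $s_i=\sum_tu_{t,i}^2$. If $s_i>0$, repeat $x_t$ exactly
$\lceil nu_{t,i}^2/s_i\rceil$ times. This uses at most $2n$ points, so
$\En\sup_f\sum_t\eps_tu_{t,i}f_i(x_t)\le\sqrt{2s_i/n}\cdot2\Rad_n(\cF|_i)$. Now sum
over $i$ and use $\sum_is_i\le n$.
\end{proof}

\begin{lemma}\label{lem:extend}
If $M_\gamma(\phi)\le M$ and $v\in B$, there is a set $U(\phi,v)\subseteq2B$ of
size at most $4M$, containing $0$, such that
\[
\phi(v)-\phi(w)\le\gamma+\max_{u\in U(\phi,v)}\tri{u,w-v}\qquad\text{for all }w\in B.
\]
\end{lemma}
\begin{proof}
Let $U$ be a $\gamma$-list at $v$ with $0$ added, and put $U(\phi,v)=U+\{0,-v\}$.
Let $h=w-v$. If $\nrm h\le1$ we are done. Otherwise, apply \eqref{eq:list} to
$h/\nrm h$ and use the Lipschitz property to get
$\phi(v)-\phi(w)\le\gamma+\max_{u\in U}\tri{u,h}+\nrm h-1$. Finally,
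\[
\nrm h-1\le\tfrac12(\nrm h^2-1)\le\tfrac12(\nrm h^2+\nrm v^2-\nrm w^2)=\tri{-v,h}.\qedhere
\]
\end{proof}

We fix one choice of these sets, and write
$U^\pm(\phi,v)=U(\phi,v)\cup U(-\phi,v)$. If $M^\pm_\gamma(\phi)\le M$, this set
has at most $8M$ elements, and
\begin{equation}\label{eq:twosided}
\abs{\phi(v)-\phi(w)}\le\gamma+\max_{u\in U^\pm(\phi,v)}\tri{u,w-v}
\qquad\text{for all }v,w\in B.
\end{equation}

Next we define the proximal method. Equip $(\bbR^K)^n$ with the inner product
$\tri{a,g}_n=\frac1n\sum_t\tri{a_t,g_t}$ and its norm $\nrm\cdot_n$. Identify $f$
with $(f(x_t))_{t\le n}$, and let $T\subseteq B^n$ be the closed convex hull of
$\cF$. A \emph{batch} is a multiset of $m$ pairs $(t_i,u_i)\in[n]\times2B$. It
defines the linear form $\hat a(g)=\frac1m\sum_i\tri{u_i,g_{t_i}}$. Given $J$
batches with forms $\hat a_1,\ldots,\hat a_J$, let $v^1$ be the point of $T$ of
least norm, and let
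\begin{equation}\label{eq:prox}
v^{j+1}=\argmax_{g\in T}\Bigl\{\eta\,\hat a_j(g)-\tfrac12\nrm{g-v^j}_n^2\Bigr\},
\qquad\eta=\frac1{2\sqrt J}.
\end{equation}

\begin{lemma}\label{lem:prox}
Fix $f\in T$. Suppose that, given the earlier batches, the pairs of batch $j$ are
i.i.d., and $\hat a_j(g)$ has mean $\tri{a^j,g}_n$ for all $g$, where
$\nrm{a^j}_n\le2$. Then
\[
\frac1J\sum_{j=1}^J\En\tri{a^j,f-v^j}_n\le\frac2{\sqrt J}+4\rho_m(\cF).
\]
\end{lemma}
\begin{proof}
The optimality condition for \eqref{eq:prox} gives
\begin{equation}\label{eq:threepoint}
\eta\,\hat a_j(f-v^{j+1})\le\tfrac12\nrm{f-v^j}_n^2-\tfrac12\nrm{f-v^{j+1}}_n^2
-\tfrac12\nrm{v^{j+1}-v^j}_n^2.
\end{equation}
Let $\Delta_j=\sup_{g\in T}\{\tri{a^j,f-g}_n-\hat a_j(f-g)\}$. The terms involving
$f$ have mean zero, so symmetrization and $\nrm{u_i}\le2$ give
$\En\Delta_j\le4\rho_m(\cF)$. We also have
$\tri{a^j,v^{j+1}-v^j}_n\le2\eta+\frac1{2\eta}\nrm{v^{j+1}-v^j}_n^2$. Therefore
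\[
\tri{a^j,f-v^j}_n\le\frac{\nrm{f-v^j}_n^2-\nrm{f-v^{j+1}}_n^2}{2\eta}+2\eta+\Delta_j.
\]
Sum over $j$, and note that $\nrm{f-v^1}_n\le\nrm f_n\le1$ because $v^1$ is the
projection of $0$ onto $T$.
\end{proof}

We now build the cover. Let $16r\le\veps\le1$, and set $J=\lceil16/\veps^2\rceil$
and $m=\lceil256nr^2/\veps^2\rceil\le n$. By Lemma~\ref{lem:repeat}, the bound of
Lemma~\ref{lem:prox} is at most $\veps$. Let $\cV$ be the set of all iterates
$v^1,\ldots,v^J$ of all runs in which each pair $(t,u)$ of batch $j$ satisfies
$u\in U^\pm(\phi_t,v^j_t)$. At each step there are at most
$\binom{8Mn+m-1}{m}\le(9eMn/m)^m$ such batches, so
\begin{equation}\label{eq:count}
\log\abs\cV\le Jm\log(9eMn/m)\le Cnr^2\veps^{-4}\log(eM/r).
\end{equation}

Fix $f\in\cF$ and consider the following random run. At step $j$, let $u_t$
maximize $\tri{u,f(x_t)-v^j_t}$ over $u\in U^\pm(\phi_t,v^j_t)$. Let $d_t\ge0$ be
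the maximum, and let $\bar d=(\frac1n\sum_td_t^2)^{1/2}$. Put
$\lambda_t=d_t/\bar d$, or $\lambda_t=0$ if $\bar d=0$, so that
$\sum_t\lambda_t\le n$. Draw each pair of the batch independently, equal to
$(t,u_t)$ with probability $\lambda_t/n$ and to $(1,0)$ with the remaining
probability. Then $a^j_t=\lambda_tu_t$, which gives $\nrm{a^j}_n\le2$ and
$\tri{a^j,f-v^j}_n=\bar d$.

By Lemma~\ref{lem:prox}, some step of some run has $\bar d\le\veps$. By
\eqref{eq:twosided}, its iterate $v\in\cV$ satisfies
\[
\Bigl(\frac1n\sum_{t=1}^n\bigl(\phi_t(f(x_t))-\phi_t(v_t)\bigr)^2\Bigr)^{1/2}\le\gamma+\veps.
\]
Thus \eqref{eq:count} bounds $\log\cN_2(\gamma+\veps)$, where $\cN_2$ is the
empirical $L_2$ covering number of $\phi\circ\cF$.

After subtracting $\phi_t(0)$, the losses lie in $[-1,1]$. Dudley's bound
\citep{SS10} then states that for $\alpha\in(0,1)$,
\[
\frac1n\Rad(\phi\circ\cF\,;x_{1:n})\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\log\cN_2(\veps)}\,d\veps.
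\]
Let $\theta=(r^2\log(eM/r))^{1/4}\ge r$ and $\alpha=\max\{2\gamma,32\theta\}$. The
theorem is trivial if $\alpha\ge1$. For $\alpha\le\veps\le1$ we have
$\log\cN_2(\veps)\le\log\cN_2(\gamma+\veps/2)\le Cn\theta^4/\veps^4$. The right
side of the last display is therefore at most
$4\alpha+C\theta^2/\alpha\le8\gamma+C\theta$.
\end{proof}

\subsection{Optimality}

The threshold in Theorem~\ref{thm:main} has the right order for each function
separately.

\begin{theorem}\label{thm:lower}
Let $M=M^\pm_\gamma(\phi)\ge2$. For every sufficiently large $n$ there are a unit
class $\cF$ and points $x_{1:n}$ such that, with $\phi_t=\phi$ for all $t$,
\[
r_n(\cF)\le\frac C{\gamma\sqrt{\log M}}\qquad\text{and}\qquad
\frac1n\Rad(\phi\circ\cF\,;x_{1:n})\ge\frac\gamma4.
\]
\end{theorem}

\begin{proof}
Call a random vector $H$ \emph{$\sigma$-subgaussian} if
$\En\exp(\tri{u,H}^2/\sigma^2)\le2$ for all $u\in B$. This implies
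$\En\tri{u,H}^2\le\sigma^2$. We first show that when lists must be long, some
random perturbation lowers $\phi$ while being nearly invisible to every linear
form. The use of the minimax theorem is modeled on the proof of Pietsch's
domination theorem.

\begin{lemma}\label{lem:dual}
Let $M=M_\gamma(\phi)\ge2$ and $\sigma=C_1/(\gamma\sqrt{\log M})$, where $C_1$ is a
large universal constant. There are a point $v$ and a $\sigma$-subgaussian vector
$H\in B$ such that $\phi(v+H)\le\phi(v)-\gamma/2$ almost surely.
\end{lemma}
\begin{proof}
Choose $v$ whose shortest $\gamma$-list has size $M$. The compact set
\[
D=\{h\in B:\phi(v+h)\le\phi(v)-\gamma/2\}
\]
is nonempty, since otherwise $\{0\}$ would be a list. Suppose that $D$ supports no
$\sigma$-subgaussian law. The minimax theorem for a continuous payoff on the
compact set $D\times B$ gives a probability measure $\pi$ on $B$ such that
\[
\Psi(h):=\int\exp\bigl(\tri{u,h}^2/\sigma^2\bigr)\,d\pi(u)>2\qquad\text{for all }h\in D.
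\]
Hence the closed symmetric convex set $Q=\{h\in\bbR^K:\Psi(h)\le2\}$ is disjoint
from $D$.

Since $\Psi$ is convex and $\Psi\ge\Psi(0)=1$, we have $h/\Psi(h)\in Q$ for every
$h$. So the polar set $Q^\circ$ satisfies $\sup_{u\in Q^\circ}\tri{u,h}\le\Psi(h)$.
For a standard Gaussian vector $G$ this gives
\[
\En\sup_{u\in Q^\circ}\tri{u,G}\le\frac2\sigma\En\Psi(\sigma G/2)\le\frac{2\sqrt2}\sigma.
\]
Sudakov's inequality \citep[Section~7.4]{Ver18} says that a set of Gaussian width
$w$ contains a $\delta$-net of log-cardinality at most $Cw^2/\delta^2$. Thus
$B\cap Q^\circ$ has a $(\gamma/2)$-net $U$ with
$\log\abs U\le C/(\sigma\gamma)^2<\log M$, provided $C_1$ is large enough.

We reach a contradiction by showing that $U$ is a $\gamma$-list. Let $h\in B$, and
let $h'$ be its projection onto $Q$. Then $\nrm{h'}\le1$ and $h'\notin D$, so
\[
\phi(v)-\phi(v+h)\le\gamma/2+\nrm{h-h'}.
\]
Let $u=(h-h')/\nrm{h-h'}$, or $u=0$ if $h=h'$. The projection property gives
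$\sup_{z\in Q}\tri{u,z}=\tri{u,h'}\in[0,1]$. Therefore $u\in B\cap Q^\circ$ and
$\nrm{h-h'}\le\tri{u,h}$. Replacing $u$ by a nearest point of $U$ costs at most
$\gamma/2$, which proves \eqref{eq:list}.
\end{proof}

Next we place copies of $H$ on all subsets of a large domain. Giving each subset
its own nearly orthogonal direction is a familiar device
\citep{SSSS10,DS14,Fel16}. Here the directions must come from a prescribed law,
and the linear complexity must be controlled for all choices of $u_t$ at once.

\begin{lemma}\label{lem:class}
Let $H\in B$ be $\sigma$-subgaussian and let $k\ge1$ be an integer. For all large
$n$ and $N=kn$, there is a class $\cF=\{f_S:S\subseteq[N]\}$ on $\cX=[N]$ with
$r_n(\cF)\le C\sigma\sqrt k$, such that $f_S(x)=0$ for $x\notin S$ and $f_S(x)$
lies in the support of $H$ for $x\in S$.
\end{lemma}
\begin{proof}
Let the values $f_S(x)$, for all $S$ and $x\in S$, be independent copies of $H$.
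In \eqref{eq:rho}, restrict the $u_t$ to a $\sigma$-net of $B$, whose size $\nu$
does not depend on $n$. This changes $\rho_n$ by at most $\sigma$ and leaves
$(N\nu)^n$ \emph{designs} $(x_t,u_t)_{t\le n}$. For a fixed design, write
\[
b_x=\sum_{t:x_t=x}\eps_tu_t,\qquad W^2=\sum_x\nrm{b_x}^2,\qquad
Z_S=\sum_t\eps_t\tri{u_t,f_S(x_t)}=\sum_{x\in S}\tri{b_x,f_S(x)}.
\]
Note that $\En W^2\le n$ and $\abs{Z_S}\le n$. Given $\eps$, the variable $Z_S$ is
a sum of independent subgaussian terms with parameters $\sigma\nrm{b_x}$, and its
mean is at most $\sigma\sum_x\nrm{b_x}\le\sigma\sqrt NW$. By Hoeffding's inequality
for subgaussian sums \citep[Section~2.6]{Ver18}, for a universal $C_2$ the event
$E_S=\{Z_S>C_2\sigma\sqrt NW\}$ has probability at most $16^{-N}$.

Call $S$ \emph{bad} for the design if $\bbP_\eps(E_S)>4^{-N}$. By Markov's
inequality each $S$ is bad with probability at most $4^{-N}$, and these events are
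independent. The probability that at least $n$ sets are bad is thus at most
$(2^N4^{-N})^n=2^{-Nn}$. For large $n$ we have $N\nu<2^N$, so we can fix a class
in which every design has fewer than $n$ bad sets.

For this class, use a union bound over the sets that are not bad, and Massart's
finite class lemma over the bad ones. For every design,
\[
\En_\eps\max_SZ_S\le C_2\sigma\sqrt{Nn}+n2^{-N}+\sqrt{2n\log n}.
\]
Hence $\rho_n(\cF)\le C_2\sigma\sqrt k+\sigma+o(1)$ as $n\to\infty$.
\end{proof}

Replacing $\phi$ by $-\phi$ does not change \eqref{eq:rad}, so we may assume
$M=M_\gamma(\phi)$. Take $v$ and $H$ from Lemma~\ref{lem:dual}, and translate the
class of Lemma~\ref{lem:class}, with $k=1$, by $v$. For $x_t=t$ and
$S=\{t:\eps_t=-1\}$,
\[
\sum_{t=1}^n\eps_t\bigl(\phi(v+f_S(t))-\phi(v)\bigr)\ge\frac\gamma2\abs S.
\]
Taking expectations gives the theorem.
\end{proof}

\subsection{A converse to $\ell_\infty$ contraction}

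A list may change from point to point, whereas the $\ell_\infty$ condition uses the
same coordinates everywhere. Two-sided lists can nevertheless be merged into one
system of coordinates. Let $N_\gamma(\phi)$ be the least $N\ge1$ with the following
property: for each ball of radius one, there are a matrix $A\in\bbR^{N\times K}$
with rows in $B$ and a function $\psi:\bbR^N\to\bbR$, $2$-Lipschitz in
$\ell_\infty$, such that $\abs{\phi(w)-\psi(Aw)}\le\gamma$ on that ball.

\begin{theorem}\label{thm:converse}
For every $1$-Lipschitz $\phi$ and every $\gamma\in(0,1)$,
\[
\log N_{2\gamma}(\phi)\le6\gamma^{-2}\log\bigl(8M^\pm_\gamma(\phi)\bigr)
\qquad\text{and}\qquad
\log M^\pm_{6\gamma}(\phi)\le C\gamma^{-4}\log\bigl(2N_\gamma(\phi)\bigr).
\]
\end{theorem}

Qualitative approximation of weakly uniformly continuous functions by functions
of finitely many linear forms is classical \citep{AP80}. The quantity
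$\log N_\gamma$ is a relative of the gradient complexity of \citet{Eld18}.

\begin{proof}
For the first bound, let $M=M^\pm_\gamma(\phi)$ and translate the ball to $B$. Given
$w\in B$, run the following perceptron from $v=0$. While some $u\in U^\pm(\phi,v)$
has $\tri{u,w-v}>\gamma$, replace $v$ by the projection of $v+\gamma u/4$ onto $B$.
Since $\nrm u\le2$, each step lowers $\nrm{w-v}^2$ by at least $\gamma^2/4$, so
there are at most $4/\gamma^2$ steps.

Each step has at most $8M$ possible outcomes. Hence the sets $U^\pm(\phi,v)$ met
in all runs, over all $w$, contain at most $(8M)^{4/\gamma^2+2}\le(8M)^{6/\gamma^2}$
vectors in total. Let $A$ have these vectors, divided by two, as its rows.

Let $w,w'\in B$, and let $v$ be the last point of the run for $w$. By
\eqref{eq:twosided} and the stopping rule, $\abs{\phi(w)-\phi(v)}\le2\gamma$ and
$\abs{\phi(w')-\phi(v)}\le2\gamma+2\nrm{A(w'-w)}_\infty$. It follows that
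$\abs{\phi(w)-\phi(w')}\le4\gamma+2\nrm{A(w-w')}_\infty$. The $2$-Lipschitz function
\[
\psi(y)=2\gamma+\min_{w'\in B}\bigl\{\phi(w')+2\nrm{y-Aw'}_\infty\bigr\}
\]
therefore satisfies $\abs{\phi(w)-\psi(Aw)}\le2\gamma$ on $B$.

For the second bound, we may assume $M=M^\pm_{6\gamma}(\phi)\ge2$. Apply
Lemma~\ref{lem:dual} at scale $6\gamma$ to $\phi$ or $-\phi$, and approximate $\phi$
on $v+B$ using $N=N_\gamma(\phi)$ rows. Jensen's inequality gives
$\En\nrm{AH}_\infty\le\sigma\sqrt{\log(2N)}$, so
\[
3\gamma\le\En\abs{\phi(v+H)-\phi(v)}\le2\gamma+2\sigma\sqrt{\log(2N)}.
\]
Substituting $\sigma=C_1/(6\gamma\sqrt{\log M})$ gives the claim.
\end{proof}

Let $\Phi$ be a family of $1$-Lipschitz functions on Euclidean spaces of arbitrary
dimensions. Say that $\Phi$ has \emph{dimension-free contraction} if for each
$\veps>0$ there is $r>0$ such that $\Rad(\phi\circ\cF\,;x_{1:n})\le\veps n$
whenever $\phi_1,\ldots,\phi_n\in\Phi$ and $\cF$ is a unit class with
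$r_n(\cF)\le r$. Theorems~\ref{thm:main}--\ref{thm:converse} immediately give the
following.

\begin{corollary}\label{cor:contract}
The following are equivalent: (i) $\Phi$ has dimension-free contraction;
(ii) $\sup_{\phi\in\Phi}M^\pm_\gamma(\phi)<\infty$ for all $\gamma>0$;
(iii) $\sup_{\phi\in\Phi}N_\gamma(\phi)<\infty$ for all $\gamma>0$.
\end{corollary}

\subsection{Extension to minimax risk}

Contraction requires lists for both $\phi$ and $-\phi$. We now show that learning
requires lists for $\phi$ only.

An example is a pair $(x,\phi)\in\cX\times\Phi$, and the risk of a predictor under
a distribution $P$ is $L(f)=\En_P\phi(f(x))$. We take $P$ finitely supported, to
avoid questions of measurability. A learner sees $n$ i.i.d.\ examples and returns
a possibly randomized predictor $\hat f$. The predictor need not belong to the
unit class $\cF$, but it takes values in the same ball. The minimax excess risk is
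\[
\cE_n(\cF,\Phi)=\inf_{\hat f}\sup_P\Bigl\{\En L(\hat f)-\inf_{f\in\cF}L(f)\Bigr\}.
\]
A single known loss is trivial to learn, so the lower bound below pairs $\phi$
with an ordinary regression loss.

\begin{theorem}\label{thm:risk}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $M_\gamma(\phi)\le M$ for all $\phi\in\Phi$, then every unit class
satisfies
\[
\cE_n(\cF,\Phi)\le\gamma+C\bigl(r_n(\cF)^2\log(2M)\bigr)^{1/6}.
\]
\item[(b)] Let $M=M_\gamma(\phi)\ge2$. There is a point $v$ such that, for all
large $n$, some unit class satisfies
\[
r_n(\cF)\le\frac C{\gamma^{3/2}\sqrt{\log M}}\qquad\text{and}\qquad
\cE_n\bigl(\cF,\{\phi,\nrm{\cdot-v}\}\bigr)\ge\frac\gamma8.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume that the ball is $B$ and that all losses vanish at $0$, so that they
lie in $[-1,1]$ on $B$. Let $r=r_n(\cF)$ and $\veps=(r^2\log(4M))^{1/6}\ge r$. We
may assume $\veps\le1$. Set $J=\lceil\veps^{-2}\rceil$ and
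$m=\lceil nr^2/\veps^2\rceil\le n$. Then
\begin{equation}\label{eq:params}
\rho_m(\cF)\le2\veps\qquad\text{and}\qquad Jm\log(4M)\le4\veps^2n.
\end{equation}
As in \citet{BPS09}, we enumerate the runs of an algorithm that knows the
comparator, and treat them as experts. Consider the following procedure on $n+1$
examples $(x_t,\phi_t)$.
\begin{enumerate}
\item Draw $J$ groups of $m$ indices, independently and uniformly from $[n+1]$.
\item Run \eqref{eq:prox} on the $n+1$ points, forming batch $j$ by pairing each
index $t$ of group $j$ with an element of $U(\phi_t,v^j_t)$. Let $\cV$ collect the
iterates $v^1,\ldots,v^J$ over all such choices. Then $\abs\cV\le(4M)^{Jm}$.
\item Visit the indices in uniformly random order and run exponential weights
over $\cV$. At index $t$, draw $v$ from the current weights and predict
$\hat v_t=v_t$. Then charge each expert $v$ the loss $\phi_t(v_t)$.
\end{enumerate}

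Fix $f\in\cF$ and condition on the examples. One of the runs in step 2 always
pairs $t$ with the $u_t\in U(\phi_t,v^j_t)$ that maximizes $\tri{u,f(x_t)-v^j_t}$,
with ties broken by a fixed rule. For this run $a^j_t=u_t$, so
Lemmas~\ref{lem:extend} and~\ref{lem:prox} give
\[
\En\min_{v\in\cV}\frac1{n+1}\sum_{t=1}^{n+1}\bigl(\phi_t(v_t)-\phi_t(f(x_t))\bigr)
\le\gamma+\frac2{\sqrt J}+4\rho_m(\cF).
\]
For losses in $[-1,1]$, exponential weights has expected regret at most
$\sqrt{2(n+1)\log\abs\cV}$ \citep[Theorem~2.2]{CL06}. The procedure treats the
indices symmetrically, so for i.i.d.\ examples $\En\phi_t(\hat v_t)$ does not
depend on $t$.

Unless the index $n+1$ is drawn in step 1, the prediction $\hat v_{n+1}$ can be
computed without $\phi_{n+1}$. At a test point $x$, the learner sets $x_{n+1}=x$
and predicts $\hat v_{n+1}$, or predicts $0$ if that index was drawn. The latter
event has probability at most $Jm/n$. Altogether,
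\begin{equation}\label{eq:risk}
\En L(\hat f)-L(f)\le\gamma+\frac2{\sqrt J}+4\rho_m(\cF)
+\sqrt{\frac{2Jm\log(4M)}n}+\frac{2Jm}n.
\end{equation}
By \eqref{eq:params}, this is at most $\gamma+C\veps$.

(b) Take $v$ and $H$ from Lemma~\ref{lem:dual}, and translate the class of
Lemma~\ref{lem:class}, with $k=\lceil8/\gamma\rceil$, by $v$. Draw $S\subseteq[N]$
uniformly. Let $x$ be uniform on $[N]$, with loss $\phi$ if $x\in S$ and
$\nrm{\cdot-v}$ otherwise. Subtract from each loss its value at $v$. The predictor
$v+f_S$ then has risk at most $-\gamma\abs S/(2N)$, whose mean is $-\gamma/4$.

If the test point $x$ is absent from the sample, then whether $x\in S$ is
independent of the learner's prediction $w$. The expected loss is then
$\frac12(\phi(w)-\phi(v)+\nrm{w-v})\ge0$. The test point occurs in the sample with
probability at most $1/k$, and in that case the loss is at least $-1$. The excess
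risk, averaged over $S$, is at least $\gamma/4-1/k\ge\gamma/8$.
\end{proof}

Say that $\Phi$ is \emph{dimension-free learnable} if for each $\veps>0$ there is
$r>0$ such that $\cE_n(\cF,\Phi)\le\veps$ for all unit classes with
$r_n(\cF)\le r$. Here only the losses of the same dimension as $\cF$ are used.

\begin{corollary}\label{cor:learn}
Let $\Phi$ contain the functions $\nrm{\cdot-v}$ in all dimensions. Then $\Phi$ is
dimension-free learnable if and only if
\begin{equation}\label{eq:bounded}
\sup_{\phi\in\Phi}M_\gamma(\phi)<\infty\qquad\text{for all }\gamma>0.
\end{equation}
Suppose that $\Phi$ is also closed under precomposition with $1$-Lipschitz affine
maps between Euclidean spaces. Then \eqref{eq:bounded} holds if and only if the
problems $\min_{w\in B}\En_{\phi\sim P}\phi(w)$, with $P$ supported on $\Phi$, can
be solved from a number of samples that depends only on the accuracy.
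\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:risk}. So does sufficiency in
the second: take $\cX$ to be one point and $\cF=B$, for which
$r_n(\cF)=n^{-1/2}$.

For necessity, suppose that \eqref{eq:bounded} fails at $\gamma$. Fix $n$, and let
$N=\lceil16n/\gamma\rceil$. Lemma~\ref{lem:dual} provides $\phi\in\Phi$, $v$ and
$H$ with $\sigma\le2^{-N}\gamma/4$. Let $A$ have independent columns $h_S\sim H$,
indexed by $S\subseteq[N]$. The off-diagonal part of $A^\top A$ has expected
squared Frobenius norm at most $4^N\sigma^2$. So for some realization the operator
norm of $A$ is at most $1+\gamma/4$. Then $\bar A=A/(1+\gamma/4)$ is a contraction,
and $\phi(v+\bar Ae_S)\le\phi(v)-\gamma/4$ for all $S$.

Let $\Pi_x$ be the projection onto the coordinates $S$ that contain $x$. Draw a
target $S$ uniformly. For uniform $x\in[N]$, use the loss
$w\mapsto\phi(v+\bar A\Pi_xw)$ if $x\in S$, and $w\mapsto\nrm{\bar A\Pi_xw}$
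otherwise. Relative to $w=0$, the point $e_S$ has mean risk at most $-\gamma/8$. As
in Theorem~\ref{thm:risk}(b), every learner has mean risk at least
$-n/N\ge-\gamma/16$. Hence for every $n$ there is a dimension in which the excess
risk is at least $\gamma/16$.
\end{proof}

Condition \eqref{eq:bounded} says that a loss can drop only when one of boundedly
many linear forms moves. It is a uniform version of weak lower semicontinuity,
which also replaces convexity in the calculus of variations. It holds well beyond
convex losses.

\begin{proposition}\label{prop:examples}
Let $\gamma\in(0,1)$, and let all functions below be $1$-Lipschitz.
\begin{enumerate}
\item[(i)] For finite families,
$M_\gamma(\max_i\phi_i)\le\max_iM_\gamma(\phi_i)$ and
$M_\gamma(\min_i\phi_i)\le\sum_iM_\gamma(\phi_i)$. In particular, the $k$th largest
of any finite number of convex functions has $M_\gamma\le k$.
\item[(ii)] If $g:\bbR\to\bbR$ is nondecreasing, then
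$M_\gamma(g\circ\phi)\le M_\gamma(\phi)+1$.
\item[(iii)] A quasiconvex function has $M_\gamma\le1+1/\gamma$.
\item[(iv)] On symmetric matrices of any size, with the Frobenius norm, the $k$th
largest eigenvalue has $M_\gamma\le(5/\gamma)^k$.
\item[(v)] The Euclidean norm has $M_\gamma=1$, but $M^\pm_\gamma\ge e^{K/8}$ for
$\gamma\le1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For a maximum, use the list of a function that attains it at $v$. For a
minimum, use the union of the lists. The $k$th largest value is a maximum of
$k$-fold minima.

(ii) Add $0$ to the list.

(iii) Use $0$ and, for each integer $1\le j\le1/\gamma$, the unit vector $u_j$ from
$v$ toward the nearest point of $\{\phi\le\phi(v)-j\gamma\}$, if this convex set is
nonempty. Whenever $v+h$ lies in the set, $\tri{u_j,h}\ge j\gamma$.

(iv) By the Courant--Fischer formula,
$\lambda_k(v)-\lambda_k(v+h)\le\max_z\tri{-zz^\top,h}$, where $z$ ranges over unit
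vectors in the span of $k$ top eigenvectors of $v$. Restrict $z$ to a
$(\gamma/2)$-net.

(v) For a list of $-\nrm\cdot$ at $0$, the caps $\{h:\tri{u,h}\ge1/2\}$ must cover
the sphere. Each has measure at most $e^{-K/8}$.
\end{proof}

\subsection{Extension to $\ell_p$ norms}

The two characterizations by list size do not rely on Euclidean geometry. Let
$1/p+1/q=1$, and let $B_p$ and $B_q$ be the corresponding unit balls. In this
subsection losses are $1$-Lipschitz in $\ell_p$, and the vectors $u$ in
\eqref{eq:rho} and \eqref{eq:list} come from $B_q$. Write $M_{\gamma,\beta}$ for
the list size when $h$ ranges over $\beta B_p$. We require the two dimension-free
properties for classes in $\ell_p$ balls of every radius $\beta$, with $r$ allowed
to depend on $\beta$.

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$. A family $\Phi$ has dimension-free contraction if and only if
$\sup_\Phi M^\pm_{\gamma,\beta}<\infty$ for all $\gamma,\beta>0$. A family that
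contains all functions $\nrm{\cdot-v}_p$ is dimension-free learnable if and only
if $\sup_\Phi M_{\gamma,\beta}<\infty$ for all $\gamma,\beta>0$. For $p=\infty$,
the last equivalence is false.
\end{theorem}

\begin{proof}
Let $s=\max\{p,2\}$. We use two standard facts, whose constants depend only on
$p$. First, the Bregman divergence of $\nrm\cdot_p^s$ between $w$ and $w'$ is at
least $c_p\nrm{w-w'}_p^s$ \citep{Xu91}. Second, independent centered vectors
$Y_i\in B_q$ satisfy the type inequality
$\En\nrm{\sum_{i\le l}Y_i}_q\le C_pl^{1-1/s}$ \citep[Chapter~9]{LT91}.

\emph{Sufficiency.} Rescale so that the class takes values in $B_p$. In place of
Lemma~\ref{lem:extend}, use lists for radius $2$ with $0$ added. Let $\cD$ be the
Bregman divergence of $R(g)=\frac1n\sum_t\nrm{g_t}_p^s$. Start \eqref{eq:prox} at
the minimizer of $R$ on $T$, and use the penalty $\cD(g,v^j)$. Then
$\cD(f,v^1)\le1$, and \eqref{eq:threepoint} becomes
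\[
\eta\,\hat a_j(f-v^{j+1})\le\cD(f,v^j)-\cD(f,v^{j+1})-\cD(v^{j+1},v^j).
\]
If every $a^j_t$ lies in $B_q$, the first fact gives
$\tri{a^j,v^{j+1}-v^j}_n\le\cD(v^{j+1},v^j)/\eta+C_p\eta^{1/(s-1)}$. With
$\eta=J^{-(s-1)/s}$, the bound of Lemma~\ref{lem:prox} becomes
$C_pJ^{-1/s}+2\rho_m(\cF)$.

Hence \eqref{eq:risk} holds with $C_pJ^{-1/s}$ in place of $2/\sqrt J$. For
contraction, take $\lambda_t=1$ in the proof of Theorem~\ref{thm:main}. This gives
an empirical $L_1$ cover, and Massart's lemma yields
\[
\frac1n\Rad(\phi\circ\cF\,;x_{1:n})\le\gamma+C_pJ^{-1/s}+2\rho_m(\cF)
+\sqrt{\frac{2Jm\log(9eMn/m)}n}.
\]
In both bounds take $m=\lceil rn\rceil\le2rn$, where $r=r_n(\cF)$. The first claim
of Lemma~\ref{lem:repeat} holds in any norm, and gives $\rho_m(\cF)\le2\sqrt r$. As
$r\to0$, both bounds tend to $\gamma+C_pJ^{-1/s}$, which can be made arbitrarily
small.

\emph{Necessity.} After rescaling and, for contraction, a possible change of sign,
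suppose $\sup_\Phi M_{\gamma,1}=\infty$. We claim that for every $\delta>0$ there
are $\phi\in\Phi$, $v$ and a random $H\in2B_p$ such that
\begin{equation}\label{eq:weak}
\phi(v+H)\le\phi(v)-\gamma/2\ \text{ almost surely},\qquad
\sup_{u\in B_q}\En\abs{\tri{u,H}}\le\delta.
\end{equation}
Suppose not, and fix any $\phi$ and $v$. The minimax theorem gives a law $\pi$ on
$B_q$ such that $Q=\{h:\int\abs{\tri{u,h}}\,d\pi\le\delta\}$ contains no
$h\in2B_p$ with $\phi(v+h)\le\phi(v)-\gamma/2$. For $h\in B_p$, a nearest point
$h'\in Q$ lies in $2B_p$. By the Hahn--Banach theorem, some $u\in B_q$ satisfies
$\nrm{h-h'}_p=\tri{u,h}-\sup_{z\in Q}\tri{u,z}$. Thus $u\in Q^\circ$ and
$\nrm{h-h'}_p\le\tri{u,h}$. As in Lemma~\ref{lem:dual}, a maximal set
$U\subseteq B_q\cap Q^\circ$ with pairwise $\ell_q$ distances above $\gamma/2$ is a
$\gamma$-list.

By the bipolar theorem, each element of $Q^\circ$ equals
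$\delta^{-1}\int b(u)u\,d\pi(u)$ for some function $b$ with $\abs b\le1$. Draw
$u_1,\ldots,u_l$ independently from $\pi$. By the type inequality, for a suitable
$l=l(\gamma,\delta,p)$ each element of $U$ is within $\gamma/8$ of its estimate
$(\delta l)^{-1}\sum_ib(u_i)u_i$ with probability at least $1/2$. Fix a draw for
which this holds for at least half of $U$. Round each $b(u_i)$ toward zero to a
multiple of $\delta\gamma/8$, which moves the estimates by at most $\gamma/8$.
Distinct elements of this half then have distinct rounded estimates, so
$\abs U\le2(1+16/(\delta\gamma))^l$. This bound does not depend on $\phi$ or $v$, a
contradiction. The claim follows.

Fix $k$ and $\veps>0$, and build the random class of Lemma~\ref{lem:class} from a
vector $H$ satisfying \eqref{eq:weak}. In a given design, the points that occur
more than $\tau$ times contribute at most
$2\sum_x\En\nrm{b_x}_q\le2C_pn\tau^{-1/s}$ to $\En\max_SZ_S$, the sum being over
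those points. Choose $\tau$ so that this is at most $\veps n$. Call $S$ bad if
$\sum_t\abs{\tri{u_t,f_S(x_t)}}>\veps n$, where $t$ runs over the remaining indices.
Grouped by point, this is a sum of independent variables in $[0,2\tau]$ with total
mean at most $\delta n$. By the Chernoff bound, $S$ is bad with probability at most
$(e\delta/\veps)^{\veps n/(2\tau)}$. This is at most $4^{-N}$ if $\delta$ is small
in terms of $k$, $\veps$ and $\tau$.

The union bound over designs from Lemma~\ref{lem:class}, with an $\veps$-net of
$B_q$, now gives classes of radius $2$ with $\rho_n\le4\veps+o(1)$. With $k=1$, the
proof of Theorem~\ref{thm:lower} gives Rademacher complexity at least $\gamma n/4$.
With $k=\lceil16/\gamma\rceil$, the proof of Theorem~\ref{thm:risk}(b) gives excess
risk at least $\gamma/4-2/k\ge\gamma/8$. Since $\veps$ was arbitrary, necessity
follows.

\emph{The case $p=\infty$.} Let $\cX$ be one point, and let $\cF$ consist of the
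thresholds $w^i=(\mathbf 1\{j>i\})_{j\le K}$ for $1\le i<K$. The supremum in
\eqref{eq:rho} is attained at signed basis vectors, so Doob's maximal inequality
gives $\rho_n(\cF)\le2/\sqrt n$. For $S\subseteq[K-1]$, define
\[
\phi_S(w)=\max\Bigl\{\abs{w_1},\ \abs{1-w_K},\ \max_j\min\{\abs{w_j},\abs{1-w_j}\},\
\max_{i\in S}\tfrac12(w_{i+1}-w_i)\Bigr\}.
\]
The argument for Proposition~\ref{prop:examples}(i) gives
$M_{\gamma,\beta}(\phi_S)\le2$.

Draw $i^*$ uniformly from $[K-1]$, and let each example use a uniformly random set
$S$ that omits $i^*$. Then $w^{i^*}$ has risk zero. Any $w$ with risk below $1/8$
has $\abs{w_1}<1/4$, $\abs{1-w_K}<1/4$, and all coordinates within $1/4$ of
$\{0,1\}$. So it has a first index $i$ with $w_{i+1}-w_i\ge1/2$. This index must be
$i^*$, since otherwise the loss is at least $1/4$ with probability $1/2$. The
sample has density at most $2^n$ with respect to $n$ unrestricted uniform sets, so
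a learner identifies $i^*$ with probability at most $2^n/(K-1)$. Its excess risk is
therefore at least $\frac18(1-2^n/(K-1))$, which tends to $1/8$ as $K\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aron and Prolla(1980)]{AP80}
R.~M. Aron and J.~B. Prolla. Polynomial approximation of differentiable functions
on Banach spaces. \emph{J. Reine Angew. Math.}, 313, 1980.

\bibitem[Attias and Kontorovich(2024)]{AK24}
I.~Attias and A.~Kontorovich. Fat-shattering dimension of $k$-fold aggregations.
\emph{JMLR}, 25, 2024.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In
\emph{COLT}, 2009.

\bibitem[Bourgain et~al.(1989)]{BPST89}
J.~Bourgain, A.~Pajor, S.~J. Szarek, and N.~Tomczak-Jaegermann. On the duality
problem for entropy numbers of operators. In \emph{Geometric Aspects of
Functional Analysis}, LNM 1376, 1989.

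\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge
University Press, 2006.

\bibitem[Daniely and Shalev-Shwartz(2014)]{DS14}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In
\emph{COLT}, 2014.

\bibitem[Eldan(2018)]{Eld18}
R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities
and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28, 2018.

\bibitem[Feldman(2016)]{Fel16}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The
dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem[Foster and Rakhlin(2019)]{FR19}
D.~J. Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher
complexity. arXiv:1911.06468, 2019.

\bibitem[Haagerup(1981)]{Haa81}
U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia
Math.}, 70, 1981.

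\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC
rates. arXiv:2609.24260, 2026.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lei et~al.(2019)]{LDZK19}
Y.~Lei, \"U.~Dogan, D.-X. Zhou, and M.~Kloft. Data-dependent generalization bounds
for multi-class classification. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem[Magen and Shamir(2023)]{MS23}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear
predictors and neural networks. In \emph{NeurIPS}, 2023.

\bibitem[Maurer(2016)]{Mau16}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In
\emph{ALT}, 2016.

\bibitem[Montasser(2026)]{Mon26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity.
arXiv:2608.13514, 2026.

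\bibitem[Schliserman and Koren(2024)]{SK24}
M.~Schliserman and T.~Koren. Complexity of vector-valued prediction: From linear
models to stochastic convex optimization. arXiv:2412.04274, 2024.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability
and uniform convergence. \emph{JMLR}, 11, 2010.

\bibitem[Srebro and Sridharan(2010)]{SS10}
N.~Srebro and K.~Sridharan. Note on refined Dudley integral covering number
bound. Technical note, 2010.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press,
2018.

\bibitem[Wang et~al.(2017)]{WWS17}
J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed
stochastic optimization with minibatch prox. In \emph{COLT}, 2017.

\bibitem[Xu(1991)]{Xu91}
H.-K. Xu. Inequalities in Banach spaces with applications. \emph{Nonlinear
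Anal.}, 16, 1991.

\end{thebibliography}

\end{document}
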